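\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\oT}{\mathbf{T}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ve}{\varepsilon}
\newcommand{\rp}{\R_{\ge 0}}
\newcommand{\yr}{y_{\rm ref}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Exact funnel tracking in prescribed finite time\\ from scheduled output samples and finitely many alarms}
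\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact output tracking in prescribed finite time for unknown nonlinear systems of known order with the high-gain property. The input is piecewise constant. It is computed from noise-free, possibly delayed output samples, which arrive on a schedule known in advance. In addition, a monitor observing the error and its derivatives may raise finitely many alarms, each of which transmits their current values without delay. For every continuous funnel boundary that is positive before the final time, we characterize the schedules for which one deterministic controller keeps the error in the funnel and brings it to zero at the final time, with bounded input, for all systems of the class and all initial errors inside the funnel. This extends a theorem of Lanza, which requires continuous feedback and a linear boundary. We also show that geometric sampling never suffices for the whole class, and that the number of alarms cannot be bounded independently of the system.
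\end{abstract}

\section{Introduction}
Docking, coupling and placement tasks end at a fixed time~$T$, when the output has to agree with its reference. If the loop is closed over a digital link, measurements arrive at discrete instants, late, or not at all. We ask which patterns of communication still permit exact tracking at time~$T$ when the system is unknown and the error has to stay in a prescribed funnel.

Funnel control originates in~\cite{IRS02} and is surveyed in~\cite{BIR25}. In~\cite{BIR21} it is developed for the class~$\cN^{m,r}$ of nonlinear functional differential systems of order~$r$, with funnels that may close as $t\to\infty$. Convergence in finite time is obtained in~\cite{Tre19} for scalar systems of relative degree one. A different approach, based on gains that diverge at~$T$, gives regulation in prescribed time in~\cite{SWHK17} and tracking under nonvanishing uncertainties in~\cite{YS23}. Limitations of such gains are studied in~\cite{ASHG23,ACVC26}. Our starting point is the theorem of Lanza~\cite[Thm.~3.1]{Lan24}. For every system in~$\cN^{m,r}$, his controller has bounded input, keeps the tracking error~$e$ in the funnel of radius $c(T-t)$, and drives $e,\dot e,\ldots,e^{(r-1)}$ to zero at time~$T$. It feeds back all these signals continuously, and it needs $r$ inequalities to hold at $t=0$.

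We turn to limited communication. The zero-order-hold funnel controllers in~\cite{LDW24,Lan24b} use known bounds on the dynamics. The event-triggered controller in~\cite{SB26} does not, but it treats first-order systems and confines a corrected error. In these works the funnel does not close in finite time. The same is true of the results on measurement losses in~\cite{BL23} and on delays in~\cite{BBHR25}. For prescribed-time algorithms, a discretized observer is given in~\cite{EO24}. Closest to our negative results is~\cite{HASG22}, where it is shown that the uncertainty tolerated by continuous prescribed-time control is in general not tolerated under sampling, even if the sampling instants accumulate at~$T$. Limits of sampled-data feedback on an infinite horizon are found in~\cite{XG02}. We know of no earlier characterization of the schedules that permit exact tracking.

Our main contribution, Theorem~\ref{Thm:main}, is such a characterization for the whole class~$\cN^{m,r}$. The controller receives noise-free output samples on a known schedule. A monitor, which observes the signals used in~\cite{Lan24}, may interrupt it finitely many times. The theorem improves~\cite[Thm.~3.1]{Lan24} in three respects.
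\begin{itemize}[leftmargin=1.4em]
\item The funnel radius is any continuous positive function on $[0,T)$, and the only initial condition is that $e(0)$ lies in the funnel.
\item Continuous feedback is replaced by a zero-order hold. Derivatives of the error are transmitted only finitely often.
\item The condition on the schedule is necessary and sufficient, for every funnel. It remains necessary for deterministic controllers that receive the whole past of $e,\ldots,e^{(r-1)}$ with each sample and may use arbitrary hold functions and unbounded inputs.
\end{itemize}
For the funnel of~\cite{Lan24}, the number of scheduled updates up to time~$t$ must exceed $\log\frac1{T-t}$ by a divergent factor, and this factor may diverge arbitrarily slowly. If $r\ge2$, the link may moreover be silent during $99\%$ of every halving of the remaining time.

The proof uses several classical ideas. We switch through a list of controllers until a performance test is passed, as in~\cite{Mar85,FB86,MD91}. A sampled relay follows a planned path, as in the extremal shift of Krasovskii and Subbotin~\cite{KS88}. The paths are estimated by Marsden's identity for B-splines~\cite{Mar70}. All proofs are in the appendix.\footnote{\textbf{Nomenclature.} $\N=\{1,2,\ldots\}$ and $\rp=[0,\infty)$; $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean; $|E|$ is the Lebesgue measure of $E\subseteq\R$; $\sgn z=z/\|z\|$ and $\sgn0=0$; $s_\pm=\max\{\pm s,0\}$, and $s_+^0$ is $1$ for $s>0$ and $0$ otherwise; $\cC^k$, $\cL^\infty$ and $\cW^{k,\infty}$ are the usual function spaces.}

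\section{Control objective, system class, feedback law}
We consider systems
\begin{equation}\label{eq:sys}
\begin{aligned}
y^{(r)}(t)&=f\big(d(t),\oT(y,\dot y,\ldots,y^{(r-1)})(t),u(t)\big),\\
y|_{[-\sigma,0]}&=y^0\in\cC^{r-1}([-\sigma,0];\R^m),
\end{aligned}
\end{equation}
with $u(t),y(t)\in\R^m$, of which only $m$ and~$r$ are known. We write $x=(y,\ldots,y^{(r-1)})$. For $\sigma=0$ the initial datum is~$x(0)$. Given $T>0$ and $\yr\in\cW^{r,\infty}([0,T);\R^m)$, we put
\[
e=y-\yr,\qquad \be=(e,\dot e,\ldots,e^{(r-1)}).
\]

\subsection{Control objective}
Let $\psi\in\cC([0,T);(0,\infty))$ be the funnel radius. We seek a bounded input such that
\[
\|e(t)\|<\psi(t)\quad\text{for all } t\in[0,T),\qquad \lim_{t\to T}\be(t)=0.
\]
Nothing is assumed about the behaviour of~$\psi$ near~$T$. We set $w(t)=\psi(t)^{1/r}$ for $t<T$, and $w(T)=0$.

\begin{Definition}
A \emph{schedule} consists of update times $0=\theta_0<\theta_1<\cdots$ and time stamps $0=\pi_0\le\pi_1\le\cdots$, both converging to~$T$, with $\pi_n\le\theta_n$. Its \emph{hold intervals} are $H_n=[\theta_n,\theta_{n+1})$, and its \emph{latency} is
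\[
a(t)=\theta_{n+1}-\pi_n,\qquad t\in H_n.
\]
\end{Definition}
At time~$\theta_n$ the controller receives~$e(\pi_n)$. Delays correspond to $\pi_n<\theta_n$, and missing samples to repeated stamps.

\begin{Definition}
A \emph{scheduled controller} consists of two deterministic rules, which may depend on $m,r,T,\psi$ and the schedule.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The \emph{monitor} decides from $\be|_{[0,t]}$ whether $t$ is an \emph{alarm time}. The time~$0$ counts as an alarm time.
\item The input is held constant between consecutive update or alarm times. Its new value at such a time~$t$ is a function of~$t$, the samples $e(\pi_n)$ with $\theta_n\le t$, and the pairs $(\tau,\be(\tau))$ for the alarm times $\tau\le t$.
\end{enumerate}
A \emph{relaxed controller} has the following rule in place of~(b). At an update or alarm time $t\in H_n$ it selects a bounded measurable input on $[t,\theta_{n+1})$, which is applied until the next such time. The selection is a function of~$t$ and $\be|_{[0,\max\{\pi_n,\tau\}]}$, where $\tau\le t$ is the latest alarm time.
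\end{Definition}
Every scheduled controller is a relaxed controller. A \emph{solution} of the closed loop is a Carath\'eodory solution $x:[-\sigma,\omega)\to\R^{rm}$ of~\eqref{eq:sys}, $0<\omega\le T$, whose input obeys these rules and which has finitely many alarms in each compact subset of $[0,\omega)$. It is \emph{maximal} if no solution extends it properly.

Next we state the condition on the schedule. Let $I=[p,q]\subseteq[0,T]$ with $p<q$. For $\ve>0$ we call~$I$ \emph{$\ve$-critical} if $|I|\ge\ve w(q)$. Over such an interval a disturbance of size $r!\,\ve^{-r}$ can displace the output by the funnel radius at~$q$. Every interval $[p,T]$ is $\ve$-critical. For $\delta>0$ put
\[
\mu(I,\delta)=\frac{\big|\{t\in[p,q):a(t)\le\delta|I|\}\big|}{|I|}.
\]
\begin{Definition}
A schedule \emph{resolves}~$\psi$ if, for every $\ve>0$ and every sequence $(I_k)$ of $\ve$-critical intervals with $\min I_k\to T$,
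\begin{equation}\label{eq:C}
\inf_{\delta>0}\ \limsup_{k\to\infty}\ \mu(I_k,\delta)>0 .
\end{equation}
\end{Definition}
Roughly, the latency must become negligible on some positive fraction of the critical intervals. Corollary~\ref{Cor} gives explicit tests.

\subsection{System class}
We use the class from~\cite{BIR21,Lan24} without change.
\begin{Definition}\label{Def:class}
We write $(d,f,\oT)\in\cN^{m,r}$ if the following hold for some $n_d,n_z\in\N$ and $\sigma\ge0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $d\in\cL^\infty(\rp;\R^{n_d})$.
\item $f\in\cC(\R^{n_d}\times\R^{n_z}\times\R^m;\R^m)$ has the \emph{high-gain property}: for some $\rho\in(0,1)$ and every nonempty compact $\cK\subset\R^{n_d}\times\R^{n_z}$, the continuous function
\[
\chi(s)=\min\big\{\langle v,f(\bar d,\bar z,-sv)\rangle:(\bar d,\bar z)\in\cK,\ \rho\le\|v\|\le1\big\},\qquad s\in\R,
\]
is unbounded above.
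\item $\oT:\cC([-\sigma,\infty);\R^{rm})\to\cL^\infty_{\rm loc}(\rp;\R^{n_z})$ is causal and maps uniformly bounded sets of functions to uniformly bounded sets. Moreover, for all $t\ge0$ and $x_0\in\cC([-\sigma,t];\R^{rm})$ there are $h,\delta,c>0$ such that
\[
\esssup_{[t,t+h]}\|\oT(x_1)-\oT(x_2)\|\le c\sup_{[t,t+h]}\|x_1-x_2\|
\]
for all continuous extensions $x_1,x_2$ of~$x_0$ that stay within distance~$\delta$ of~$x_0(t)$ on $[t,t+h]$.
\end{enumerate}
\end{Definition}
In particular, the control direction is unknown, and $f$ may grow arbitrarily fast.

\subsection{Feedback law}\label{Sec:law}
Assume that the schedule resolves~$\psi$. We describe four ingredients and then the two modes of the controller. All free choices are made by a fixed rule.

\paragraph{Interpolation.}
Let $\pi_n^*$ be the $r$-th largest element of the set $\{\pi_0,\ldots,\pi_n\}$, with $\pi_n^*=-\infty$ if this set has fewer than $r$ elements. If $\pi_n^*$ is finite, let $P_n$ be the polynomial of degree less than~$r$ that interpolates~$e$ at the $r$ largest elements. It is available at time~$\theta_n$.

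\paragraph{Windows.}
For $i\in\N$ and $\delta>0$, an \emph{$(i,\delta)$-window} of an interval~$I$ is a finite union~$G$ of hold intervals such that
\begin{subequations}
\begin{gather}
|G|\ge|I|/i,\qquad \sup G-\min G\le\max I-\sup G,\label{eq:W1}\\
[\pi_n^*,\theta_{n+1}]\subseteq I\quad\text{and}\quad\theta_{n+1}-\pi_n^*\le\delta|I|\qquad\text{whenever }H_n\subseteq G.\label{eq:W2}
\end{gather}
\end{subequations}

\paragraph{Cut-off.}
Let $G$ be a finite union of bounded intervals with $|G|>0$. Divide it into $2r-1$ consecutive parts of measure $\gamma=|G|/(2r-1)$, and let $G^1,\ldots,G^r$ be the odd-numbered parts. For $\kappa\in G^1\times\cdots\times G^r$, an $\R^m$-valued polynomial~$P$ of degree less than~$r$ has a unique expansion $P(t)=\sum_{l=1}^r c_l(\kappa)(\kappa_l-t)^{r-1}$. Define
\begin{equation}\label{eq:S}
S_GP(t)=\gamma^{-r}\int_{G^1\times\cdots\times G^r}\ \sum_{l=1}^r c_l(\kappa)(\kappa_l-t)_+^{r-1}\,{\rm d}\kappa .
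\end{equation}
By Lemma~\ref{Lem:cut}, this function passes from~$P$ to~$0$, and its $r$-th derivative vanishes outside~$G$.

\paragraph{Candidates.}
Consider tuples $(D,N,\delta_1,\ldots,\delta_N,s_1,\ldots,s_N)$ with $D,N\in\N$, $\delta_i\in\Q_{>0}$ and $s_i\in\Q$. Set
\begin{equation}\label{eq:const}
\ve=\frac1{9D},\qquad C_r=(r-1)!\,(2r-1)^r,\qquad A_i=C_rD(6i)^r .
\end{equation}
The tuple is a \emph{candidate} if, for some $t^*\in[0,T)$, every $\frac\ve2$-critical interval in $[t^*,T]$ has an $(i,\delta_i)$-window for some $i\le N$. For each candidate we fix such a~$t^*$ that also satisfies
\begin{equation}\label{eq:late}
2A_N(T-t^*)\le1 .
\end{equation}
Candidates exist by Lemma~\ref{Lem:win}. We fix a list in which every candidate occurs infinitely often. We also fix a sequence $(\nu_l)_{l\in\N}$ in~$\Q$ in which every rational number occurs infinitely often.

\paragraph{Scheduled mode.}
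This mode starts with a candidate at an update time $t_0\ge t^*$. For $t<T$ let
\[
\Delta(t)=\min\{q\in[t,T]:q-t\ge\ve w(q)\}.
\]
The set on the right is closed, contains~$T$ and does not contain~$t$. Given~$t_k$, put
\[
L_k=\Delta(t_k)-t_k,\qquad I_{k+1}=[t_k+L_k/2,\ \Delta(t_k)].
\]
The interval $I_{k+1}$ is $\frac\ve2$-critical. Choose an $(i_{k+1},\delta_{i_{k+1}})$-window $G_{k+1}$ of it with $i_{k+1}\le N$, and set
\[
t_{k+1}=\min G_{k+1},\qquad t_{k+1}'=\sup G_{k+1},\qquad \lambda_{k+1}=\Delta(t_k)-t_{k+1}.
\]
Further, put $G_0=\emptyset$ and $\lambda_0=\min\{L_0,\ \ve\min_{[t_0,t_1']}w\}>0$. Once the candidate and~$t_0$ are given, these quantities require no measurements.

The planned error paths are $\xi_0=0$ and, for $k\ge1$, $\xi_k=S_{G_k}P_n$, where $\theta_n=t_k$. The input is
\begin{equation}\label{eq:u}
u(t)=\begin{cases}
s_{i_k}\sgn\big(P_n^{(r-1)}-\xi_k^{(r-1)}(\theta_n)\big),& t\in H_n\subseteq G_k,\ k\ge1,\\
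0,&\text{otherwise.}
\end{cases}
\end{equation}
The monitor checks that
\begin{equation}\label{eq:test}
\|(e-\xi_k)^{(j)}(t)\|<D(\lambda_k+t-t_k)^{r-j},\qquad t\in[t_k,t_{k+1}),\quad 0\le j<r.
\end{equation}
At the first violation it raises an alarm, and a rescue mode starts.

\paragraph{Rescue mode.}
This mode starts at an alarm time~$\tau$ with a path~$\zeta$ on $[\tau,T]$, defined as follows.
\begin{itemize}[leftmargin=1.4em]
\item The controller begins in rescue mode at $\tau=0$. Choose $b\in(0,T)$ with $\sum_{j<r}\|e^{(j)}(0)\|t^j/j!<\psi(t)$ on $[0,b]$. Put $\zeta=S_{[0,b]}Q$, where $Q$ is the Taylor polynomial of order $r-1$ of~$e$ at~$0$.
\item If a scheduled mode ends at $\tau\in(t_k,t_{k+1}]$, put $\zeta=\xi_k+S_{G_{k+1}}Q$, where $Q$ is the Taylor polynomial of order $r-1$ of $e-\xi_k$ at~$\tau$.
\end{itemize}
We will see that in both cases $\zeta\in\cW^{r,\infty}([\tau,T];\R^m)$ and
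\begin{equation}\label{eq:path}
\zeta^{(j)}(\tau)=e^{(j)}(\tau)\ \text{ for }j<r,\qquad \|\zeta\|<\psi\ \text{ on }[\tau,T),\qquad \zeta=0\ \text{ near }T.
\end{equation}
Now take the next candidate from the list. Choose for it a starting time $t_0>\max\{\tau,t^*\}$ among the update times, such that $\zeta=0$ on $[t_0,T]$. With the corresponding~$\lambda_0$, choose $\eta\in(0,1]$ such that
\begin{equation}\label{eq:eta}
\eta(1+T)^r<\min\Big\{\min_{[\tau,t_0]}(\psi-\|\zeta\|),\ \tfrac12\min\{1,\lambda_0\}^r\Big\}.
\end{equation}
Let $z=(e-\zeta)^{(r-1)}$. At each alarm time $\tau'\in[\tau,t_0)$, define the \emph{level} $l\in\N$ and the input by
\begin{equation}\label{eq:rescue}
1-2^{1-l}\le\|z(\tau')\|/\eta<1-2^{-l},\qquad u=\nu_l\sgn z(\tau').
\end{equation}
This input is held until the next alarm, which is raised at the first $t\in(\tau',t_0)$ with $\|z(t)-z(\tau')\|=2^{-l-1}\eta$. If there is no such~$t$, it is held until~$t_0$, when the scheduled mode starts.

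\begin{Remark}
We explain three features of the design.
\begin{enumerate}[label=\roman*),leftmargin=*]
\item The integer~$D$ is a guess for the size of~$e^{(r)}$ under zero input. The drift that accumulates between $t_k$ and~$t_{k+1}$ is removed on~$G_{k+1}$, before the deadline~$\Delta(t_k)$.
\item A thin window needs a large gain, and a large gain needs a small latency. Since~\eqref{eq:C} gives no lower bound that is uniform over all sequences, a candidate carries several pairs $(\delta_i,s_i)$.
\item An unsuitable candidate could enlarge~$x$, and with it the drift that its successors have to overcome. The late start~\eqref{eq:late}, the test~\eqref{eq:test} and the rescue paths prevent this. They give a bound on~$x$ that is independent of the number of trials.
\end{enumerate}
\end{Remark}

\section{Main result}
The controller of Section~\ref{Sec:law} succeeds on the whole class whenever the schedule resolves the funnel. For any other schedule, no relaxed controller does.

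\begin{Theorem}\label{Thm:main}
Let $m,r\in\N$, $T>0$, $\psi\in\cC([0,T);(0,\infty))$ and a schedule be given. The following statements are equivalent.
\begin{enumerate}[label=\textup{(\Alph*)},leftmargin=*]
\item The schedule resolves~$\psi$.
\item There is a scheduled controller with the following property. For all $(d,f,\oT)\in\cN^{m,r}$, all $\yr\in\cW^{r,\infty}([0,T);\R^m)$ and all initial data with $\|e(0)\|<\psi(0)$, the closed loop has a maximal solution, and every maximal solution satisfies
\begin{enumerate}[label=\textup{\roman*)}]
\item $\omega=T$, and there are finitely many alarms in $[0,T)$;
\item $u\in\cL^\infty([0,T);\R^m)$ and $y\in\cW^{r,\infty}([0,T);\R^m)$;
\item $\|e(t)\|<\psi(t)$ for all $t\in[0,T)$;
\item $\lim_{t\to T}e^{(j)}(t)=0$ for $j=0,\ldots,r-1$.
\end{enumerate}
\item There is a relaxed controller that achieves \textup{i)}, \textup{iii)} and \textup{iv)} for all systems in~$\cN^{m,r}$ with $\oT=0$, zero initial data and $\yr=0$.
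\end{enumerate}
If these statements hold, the controller of Section~\ref{Sec:law} has the property in~\textup{(B)}. For every controller as in~\textup{(C)}, the number of alarms is unbounded over the systems in~\textup{(C)}.
\end{Theorem}

The next result makes~(A) explicit. We write
\[
\ell(t)=\inf_{q\in[t,T]}\big(w(q)+q-t\big),\qquad \mathfrak n(t)=\#\{n:\theta_n\le t\}.
\]

\begin{Corollary}\label{Cor}
The following hold, with all limits taken as $t\to T$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If $a(t)=o(\ell(t))$, then \textup{(B)} holds. Such a schedule exists for every~$\psi$.
\item Let $\psi(t)=c(T-t)^\beta$ with $c>0$ and $\beta\ge r$. Then \textup{(B)} holds if and only if $a(t)=o\big((T-t)^{\beta/r}\big)$.
\item Let $\psi(t)=c(T-t)^\beta$ with $c>0$ and $0<\beta<r$. Then \textup{(B)} holds if $a(t)=o(T-t)$ along a measurable set~$E$ with $\liminf|E\cap[t,T]|/(T-t)>0$.
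\item For every~$\psi$, statement \textup{(B)} implies $\mathfrak n(t)/\log\frac1{T-t}\to\infty$.
\end{enumerate}
\end{Corollary}

\begin{Remark}
In the setting of~\cite{Lan24} the signal~$\be$ is available at all times, so any schedule can be emulated. By Corollary~\ref{Cor}(a), the control objective of~\cite[Thm.~3.1]{Lan24} is then achieved for every radius~$\psi$, for instance $\psi(t)=\exp(-1/(T-t))$. No condition on $\dot e(0),\ldots,e^{(r-1)}(0)$ is needed.
\end{Remark}

\begin{Remark}
The controller in~\cite{Lan24} is static and continuous, whereas ours switches and has memory. Our monitor still measures~$\be$, so the saving is in transmission and in input updates. The search through the list may be long, and we give no practical bound on the input or on the number of alarms. Measurement noise and times $t\ge T$ are not treated.
\end{Remark}

\section{Examples}
We apply Corollary~\ref{Cor} to the funnel $\psi(t)=c(T-t)$ of~\cite{Lan24}. Both examples are analytical. Let
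\begin{equation}\label{eq:pj}
p_j=T(1-2^{-j}),\qquad j\ge0.
\end{equation}

\subsection{Docking with an intermittent link}
The Clohessy--Wiltshire model of a spacecraft rendezvous with bounded disturbances belongs to~$\cN^{3,2}$, see~\cite[Sec.~4.1]{Lan24}. Suppose that scheduled transmissions are possible only in the first hundredth of each interval $[p_j,p_{j+1})$. Divide that part into $j+1$ equal hold intervals, and let the rest be one hold interval. Let each sample arrive one update late, that is, $\pi_n=\theta_{n-1}$ for $n\ge1$.

Let $E$ be the union of the short hold intervals, without the first one of each group. On $E\cap[p_j,p_{j+1})$ we have $a(t)\le(T-t)/(50(j+1))$. For $t\in[p_j,p_{j+1})$, the next group alone gives $|E\cap[t,T]|\ge(T-t)/800$. By Corollary~\ref{Cor}(c), exact docking inside the funnel is achieved with bounded thrust and finitely many alarms. By Corollary~\ref{Cor}(b), the same schedule does not suffice for the class~$\cN^{3,2}$ if the radius is $c(T-t)^2$.

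\subsection{Sampling effort}
Let $r$ be arbitrary and $\pi_n=\theta_n$. The geometric schedule $\theta_n=T(1-\varrho^n)$, $0<\varrho<1$, has $\mathfrak n(t)=O(\log\frac1{T-t})$. By Corollary~\ref{Cor}(d), statement~(B) fails for it, however close $\varrho$ is to~$1$.

Now divide $[p_j,p_{j+1})$ into $m_j$ equal hold intervals, where $m_j$ is nondecreasing and unbounded. On this interval $a(t)\le(T-t)/m_j$ and $\mathfrak n(t)\le(j+1)m_j$. Since $\ell(t)$ is bounded below by a positive multiple of $T-t$, Corollary~\ref{Cor}(a) applies. As $m_j$ may grow arbitrarily slowly, Corollary~\ref{Cor}(d) is optimal for this funnel.

\section{Conclusion}
For the class~$\cN^{m,r}$, exact tracking in prescribed time with bounded input is possible in every continuous funnel containing the initial error. Noise-free output samples on a known schedule, a zero-order hold and finitely many alarms suffice precisely when the schedule resolves the funnel. Subclasses with restricted growth in the input may admit coarser schedules, and we leave their characterization open.

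\appendix
\section{Appendix: Proofs of Theorem~\ref{Thm:main} and Corollary~\ref{Cor}}
We begin with three lemmas. The first provides the windows.

\begin{Lemma}\label{Lem:win}
Let the schedule resolve~$\psi$, let $\ve>0$, and let $(\delta_i)_{i\in\N}$ be positive numbers. Then there are $N\in\N$ and $t^*<T$ such that every $\ve$-critical interval in $[t^*,T]$ has an $(i,\delta_i)$-window for some $i\le N$.
\end{Lemma}
\begin{proof}
Otherwise, for every~$N$ there is an $\ve$-critical interval~$I_N$ with $\min I_N\ge T-1/N$ that has no $(i,\delta_i)$-window with $i\le N$. By~\eqref{eq:C} there is an integer $M\ge2$ with $\limsup_N\mu(I_N,\delta)>2/M$ for all $\delta>0$. Put $i=2M^2$, choose an integer $K\ge1/\delta_i$, and put $\delta=1/(iK(r+1))$. Choose $N\ge i$ with $\mu(I_N,\delta)>2/M$. Write $L=|I_N|$, and let $E$ be the set of $t\in I_N\setminus\{T\}$ with $a(t)\le\delta L$.

Divide $I_N$ into $M$ closed intervals of equal length. Since $|E|>2L/M$, one of the first $M-1$ of them, say~$J$, has $|E\cap J|\ge L/M^2$. Divide~$J$ into $K$ closed cells of equal length. Let $G$ be the union of all~$H_n$ for which $[\pi_n^*,\theta_{n+1}]$ lies in one cell. The union is finite because $\max J<T$.

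Let $[b,b']$ be a cell, and let $t\in E\cap[b,b']\cap H_n$ with $t\notin G$. One of three cases occurs.
\begin{itemize}[leftmargin=1.4em]
\item $\theta_{n+1}>b'$. Then $t>b'-\delta L$.
\item $\pi_n<b$. Then $t<b+\delta L$.
\item $\pi_n^*<b\le\pi_n$. Then $\pi_n$ is one of the $r-1$ smallest distinct stamps in $[b,T)$, and $t\in[\pi_n,\pi_n+\delta L]$.
\end{itemize}
Thus $E\setminus G$ has measure at most $(r+1)\delta L$ in each cell, and
\[
|G|\ge L/M^2-K(r+1)\delta L=L/i .
\]
The second inequality in~\eqref{eq:W1} holds because $G\subseteq J$ and $J$ is not the last of the $M$ intervals. The cells have length at most $\delta_iL$, which gives~\eqref{eq:W2}. So $G$ is an $(i,\delta_i)$-window of~$I_N$, a contradiction.
\end{proof}

The second lemma shows that the size of the cut-off path is bounded independently of how thin~$G$ is.

\begin{Lemma}\label{Lem:cut}
The function $S_GP$ in~\eqref{eq:S} is of class~$\cC^{r-1}$, and its derivative of order $r-1$ is Lipschitz. It equals~$P$ on $(-\infty,\inf G]$ and~$0$ on $[\sup G,\infty)$, and $(S_GP)^{(r)}=0$ almost everywhere outside~$G$. If $b\le\inf G$ and $\bar P(t)=\sum_{j<r}\|P^{(j)}(b)\|(t-b)^j/j!$, then
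\begin{equation}\label{eq:cut}
\|S_GP(t)\|\le\bar P(t)\quad\text{for }t\ge b,\qquad \|(S_GP)^{(r)}\|_\infty\le C_r|G|^{-r}\bar P(\sup G).
\end{equation}
If $\|P^{(j)}(b)\|\le D\lambda^{r-j}$ for all $j<r$, where $D,\lambda>0$, then $\bar P(t)\le D(\lambda+t-b)^r$ for $t\ge b$.
\end{Lemma}
\begin{proof}
The last assertion follows from the binomial theorem. For the others, translation and linearity allow us to assume that $b=0$ and that $P(t)=t^j$ is scalar, with $j<r$.

Lagrange interpolation in the variable~$X$ gives
\[
(X-t)^{r-1}=\sum_{l=1}^r(\kappa_l-t)^{r-1}\prod_{i\ne l}\frac{X-\kappa_i}{\kappa_l-\kappa_i}.
\]
We have $|\kappa_l-\kappa_i|\ge\gamma$ for $i\ne l$, and $0\le\kappa_i\le\sup G$. Comparing the coefficients of $X^{r-1-j}$ therefore yields $|c_l(\kappa)|\le\gamma^{1-r}(\sup G)^j$. By Fubini's theorem,
\[
S_GP(t)=\int_G v(s)(s-t)_+^{r-1}\,{\rm d}s
\]
with a function~$v$ that vanishes outside~$G$ and satisfies $|v|\le\gamma^{-r}(\sup G)^j$. Hence $(S_GP)^{(r)}=(-1)^r(r-1)!\,v$. Together with~\eqref{eq:S}, this proves everything except the first inequality in~\eqref{eq:cut}.

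For that inequality it suffices to show that $S_\kappa(t)=\sum_l c_l(\kappa)(\kappa_l-t)_+^{r-1}$ satisfies $0\le S_\kappa(t)\le t^j$ for $t\ge0$, whenever $\kappa_1>0$. Extend the knots to $0<\kappa_{1-r}<\cdots<\kappa_{2r}$. Let $B_l\ge0$ be the normalized B-spline of order~$r$ with knots $\kappa_l,\ldots,\kappa_{l+r}$. Marsden's identity~\cite{Mar70} states that
\[
(t+X)^{r-1}=\sum_{l=1-r}^{r}B_l(t)\prod_{i=1}^{r-1}(\kappa_{l+i}+X),\qquad t\in[\kappa_0,\kappa_{r+1}).
\]
Comparing coefficients gives $t^j=\sum_l\alpha_lB_l(t)$ on this interval, with all $\alpha_l\ge0$. On $[\kappa_0,\infty)$, the partial sum $\sum_{l\le0}\alpha_lB_l$ is a spline of order~$r$ with simple knots $\kappa_1,\ldots,\kappa_r$ that vanishes from~$\kappa_r$ on. It is therefore a linear combination of the functions $(\kappa_l-t)_+^{r-1}$, $1\le l\le r$. It equals~$t^j$ on $[\kappa_0,\kappa_1)$, so it coincides with~$S_\kappa$. This proves $0\le S_\kappa(t)\le t^j$ on $[\kappa_0,\kappa_{r+1})$. To the left of this interval $S_\kappa(t)=t^j$, and to the right $S_\kappa(t)=0$.
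\end{proof}

The third lemma concerns the systems
\begin{equation}\label{eq:bad}
y_1^{(r)}=d_1+\big(1+|d_2|\,\Gamma(|u_1|)\big)u_1,\qquad y_i^{(r)}=u_i\quad(2\le i\le m),
\end{equation}
with $\Gamma\in\cC(\rp;(0,\infty))$, bounded $d=(d_1,d_2)$, zero initial data and $\yr=0$. They belong to~$\cN^{m,r}$ with $\oT=0$, since $\langle v,f(\bar d,\bar z,-sv)\rangle\ge|s|\rho^2-|\bar d_1|$ for $s<0$ and $\rho\le\|v\|\le1$. Under a relaxed controller their solutions are unique and depend causally on~$d$.

\begin{Lemma}\label{Lem:force}
Let a controller as in~\textup{(C)} be given. Let $\ve>0$, and let $\cI$ be a family of $\ve$-critical intervals with $\sup_{I\in\cI}\mu(I,\delta)\to0$ as $\delta\to0$. Then there are $\Gamma_0\in\cC(\rp;(0,\infty))$ and $D>0$ such that the following holds for~\eqref{eq:bad} with any continuous $\Gamma\ge\Gamma_0$. For each $[p,q]\in\cI$, every bounded disturbance on $[0,p)$ has a continuation with $|d_1|\le D$ and $|d_2|\le1$ on $[p,\infty)$ under which an alarm is raised in $(p,q)$.
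\end{Lemma}
\begin{proof}
Let $I=[p,q]\in\cI$ and $L=|I|$. Put $b_0=p$ and, as long as $b_j<q$,
\[
b_{j+1}=\min\big(\{q\}\cup\{\theta_n:\pi_n>b_j\}\big).
\]
Then $b_j<b_{j+1}<T$. The \emph{blocks} $J_j=[b_j,b_{j+1})$ partition $[p,q)$. There are finitely many if $q<T$, and $b_j\to T$ if $q=T$. If $H_n$ meets~$J_j$, then $\pi_n\le b_j$. If $j\ge1$ and $b_{j+1}<q$, then moreover $\pi_n>b_{j-1}$ and $\theta_{n+1}\le b_{j+1}$. Hence $a\le|J_{j-1}|+|J_j|$ on every block~$J_j$ other than the first and the last.

Consider the blocks of length at most~$\delta L$. The first and the last block contribute at most $2\delta L$ to their total length. At most $\delta^{-1/2}$ of them follow a block longer than $\sqrt\delta L$. On the remaining ones $a\le(\delta+\sqrt\delta)L$. Their total length is thus at most
\[
\big(2\delta+\sqrt\delta+\mu(I,\delta+\sqrt\delta)\big)L .
\]
We can therefore choose $1=h_0>h_1>\cdots\to0$, independently of $I\in\cI$, such that the blocks of length at most $h_iL$ have total length at most $2^{-i}L$. For a block~$J$, let $i(J)\ge0$ be the index~$i$ with $h_{i+1}L<|J|\le h_iL$. Then
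\begin{equation}\label{eq:layer}
\sum_J i(J)|J|\le\sum_{i\ge1}2^{-i}L=L .
\end{equation}
Choose a continuous $\Gamma_0$ with $\Gamma_0(s)\ge4/h_{i+1}$ for all integers $i\ge0$ and all $s\ge i$. For $\Gamma\ge\Gamma_0$ and every block~$J$,
\begin{equation}\label{eq:young}
s\le i(J)+\frac{|J|}{4L}\,\Gamma(s)s\qquad\text{for all }s\ge0 .
\end{equation}
Put $M=2+2\ve^{-r}$ and $D=r!\,M$.

Suppose that no continuation within the stated bounds raises an alarm in $(p,q)$. We use the zero-effort miss~$Z$, familiar from guidance problems, and set
\[
Z(t)=\sum_{j<r}y_1^{(j)}(t)\frac{(q-t)^j}{j!},\qquad K(t)=\frac{(q-t)^{r-1}}{(r-1)!},\qquad V(t)=|Z(t)|+D\int_t^qK .
\]
Then $\dot Z=Ky_1^{(r)}$, $0\le K\le L^{r-1}$ on~$I$, and $V(p)\ge ML^r$. We define~$d$ block by block. On a block $J=[b,b')$ the input~$u_1$ is a bounded function that is already determined by $\be|_{[0,b]}$. So we may choose $d|_J$ with knowledge of
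\[
U_\pm=\int_J K\,\Gamma(|u_1|)\,(u_1)_\pm .
\]

If $U_++U_-\ge2ML^r$, take $d_1=0$, and let $d_2$ be the indicator function of either $\{u_1>0\}$ or $\{u_1<0\}$. The two resulting values of $Z(b')$ differ by $U_++U_-$. One of the two choices therefore gives $V(b')\ge ML^r$, and we take it.

If $U_++U_-<2ML^r$, take $d_2=0$, with $d_1=D$ if $Z(b)\ge0$ and $d_1=-D$ otherwise. By~\eqref{eq:young},
\[
V(b')\ge V(b)-\int_JK|u_1|\ge V(b)-L^{r-1}\big(i(J)+M/2\big)|J| .
\]

Put $d=0$ on $[q,\infty)$. By~\eqref{eq:layer}, for all~$j$,
\[
V(b_j)\ge ML^r-(1+M/2)L^r=(L/\ve)^r .
\]
If $q<T$, this gives $|y_1(q)|=V(q)\ge\psi(q)$, contrary to~iii). If $q=T$, it contradicts~iv), which implies $V(t)\to0$ as $t\to T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
The implication (B)$\Rightarrow$(C) is immediate. In Steps one to six we assume~(A) and prove~(B) for the controller of Section~\ref{Sec:law}. Steps two to five concern an arbitrary solution on $[-\sigma,\omega)$. Steps seven and eight prove the remaining assertions.

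\medskip\noindent\textit{Step one.}
We record the geometry of a scheduled mode. By its definition, $\Delta$ is nondecreasing, and
\begin{equation}\label{eq:dead}
q-t<\ve w(q)\qquad\text{for }t\le q<\Delta(t).
\end{equation}
Since $w$ is continuous and positive on $[0,T)$, the difference $\Delta(t)-t$ has a positive lower bound on each compact subset of $[0,T)$. As $t_{k+1}\ge t_k+L_k/2$, it follows that $t_k\to T$.

Let $k\ge1$. From~\eqref{eq:W1}, $|I_k|=L_{k-1}/2$ and the monotonicity of~$\Delta$ we obtain
\begin{equation}\label{eq:geo1}
L_{k-1}/i_k\le2|G_k|\le2(t_k'-t_k)\le\lambda_k\le\min\{L_k,\ L_{k-1}/2\}.
\end{equation}
In particular $t_k'<\Delta(t_{k-1})$ and $t_k'\le\min I_{k+1}\le t_{k+1}$, so the windows are disjoint and~\eqref{eq:u} is well defined. We claim that
\begin{align}
L_{k-1}&\le2\ve w(t),&& t\in[t_k,t_k'],\ k\ge1,\label{eq:geo2}\\
\lambda_k+t-t_k&\le2\min\{\ve w(t),\ L_k\},&& t\in[t_k,t_{k+1}'],\ k\ge0.\label{eq:geo3}
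\end{align}
For $k\ge1$ and $t_k\le t<\Delta(t_{k-1})$, inequality~\eqref{eq:dead} gives $\ve w(t)\ge t-t_{k-1}\ge L_{k-1}/2\ge\lambda_k$. This proves~\eqref{eq:geo2}. In~\eqref{eq:geo3} we have $t<\Delta(t_k)$, and so $t-t_k\le\min\{\ve w(t),L_k\}$. Also $\lambda_k\le L_k$. It remains to show $\lambda_k\le\ve w(t)$. This holds by definition for $k=0$, and it has just been shown for $k\ge1$ and $t<\Delta(t_{k-1})$. For $t\ge\Delta(t_{k-1})$ it follows from $\lambda_k\le t-t_k$.

\medskip\noindent\textit{Step two.}
We estimate the error in a scheduled mode with an arbitrary candidate. Let $k\ge1$, and suppose that~\eqref{eq:test} holds on $[t_0,t_k]$. The path $\xi_{k-1}$ vanishes on $[t_k,T]$. Using~\eqref{eq:test} at~$t_k$ and in the limit from the left, we obtain for $j<r$
\[
\|\xi_k^{(j)}(t_k)\|\le D(\lambda_{k-1}+t_k-t_{k-1})^{r-j}+D\lambda_k^{r-j}\le D(2L_{k-1})^{r-j},
\]
because $t_k-t_{k-1}+\lambda_k=L_{k-1}$ and $\lambda_{k-1}\le L_{k-1}$. These are the derivatives at~$t_k$ of the polynomial that defines~$\xi_k$. Apply Lemma~\ref{Lem:cut} with $b=t_k$. On $[t_k,t_k']$ we have $\bar P\le D(3L_{k-1})^r$, so~\eqref{eq:geo1} and~\eqref{eq:geo2} give
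\begin{equation}\label{eq:xi}
\|\xi_k(t)\|\le D(6\ve)^r\psi(t)\quad\text{on }[t_k,T),\qquad \|\xi_k^{(r)}\|_\infty\le A_{i_k}\le A_N .
\end{equation}
Since $\xi_k$ vanishes near~$T$, also $\|\xi_k^{(j)}(t)\|\le A_N(T-t)^{r-j}$. The bounds involving~$\psi$ and~$A_N$ are trivially true for $\xi_0=0$.

Now let $t\in[t_k,t_{k+1})$, $k\ge0$, precede the first violation of~\eqref{eq:test}. By~\eqref{eq:geo3} and~\eqref{eq:const},
\begin{align}
\|e(t)\|&\le D(6^r+2^r)\ve^r\psi(t)\le\tfrac89\psi(t),\label{eq:infunnel}\\
\|e^{(j)}(t)\|&\le(A_N+2^{r-j}D)(T-t_k)^{r-j},\qquad j<r.\label{eq:decay}
\end{align}
As $A_N\ge2D$, inequalities~\eqref{eq:decay} and~\eqref{eq:late} yield $\|e^{(r-1)}(t)\|\le1$.

Suppose that the mode ends at $\tau\in(t_k,t_{k+1}]$. By continuity, the polynomial~$Q$ in the rescue path satisfies $\|Q^{(j)}(\tau)\|\le D(\lambda_k+\tau-t_k)^{r-j}$. Lemma~\ref{Lem:cut} with $b=\tau$, together with~\eqref{eq:geo3} and $|G_{k+1}|\ge L_k/(2N)$, gives
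\[
\|S_{G_{k+1}}Q(t)\|\le D(2\ve)^r\psi(t)\quad\text{on }[\tau,T),\qquad \|(S_{G_{k+1}}Q)^{(r)}\|_\infty\le C_rD(4N)^r\le A_N .
\]
With~\eqref{eq:xi} it follows that $\zeta$ satisfies~\eqref{eq:path} and $\|\zeta^{(r)}\|_\infty\le2A_N$. By~\eqref{eq:late}, $\|\zeta^{(r-1)}\|\le1$ on $[\tau,T]$.

\medskip\noindent\textit{Step three.}
We treat the rescue mode and bound~$x$. The initial path, which we call~$\zeta_0$, satisfies~\eqref{eq:path} by Lemma~\ref{Lem:cut}. Consider any rescue mode whose path satisfies~\eqref{eq:path}. It starts with $z(\tau)=0$, at level~$1$. After an alarm of level~$l$ we have $\|z\|<(1-2^{-l-1})\eta$, up to and including the next alarm or the time~$t_0$. So the levels are well defined, they rise by at most one per alarm, and $\|z\|<\eta$ throughout. Integration gives $\|(e-\zeta)^{(j)}\|\le\eta(1+T)^r$ for $j<r$. By~\eqref{eq:eta}, we have $\|e\|<\psi$ during the mode, and at its end
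\begin{equation}\label{eq:handover}
\|e^{(j)}(t_0)\|\le\tfrac12\lambda_0^{r-j},\qquad j<r.
\end{equation}
In particular~\eqref{eq:test} holds at~$t_0$.

By induction over the modes, the controller is well defined along the solution, and
\begin{equation}\label{eq:apriori}
\|e(t)\|<\psi(t),\qquad \|e^{(r-1)}(t)\|\le2+\|\zeta_0^{(r-1)}\|_\infty\qquad\text{for all }t\in[0,\omega).
\end{equation}
Since $T<\infty$, the function~$x$ is bounded. By Definition~\ref{Def:class}, there is a compact set~$\cK$ that contains $(d(t),\oT(x)(t))$ for almost all $t\in[0,\omega)$. Put
\[
g(t,\bar u)=f\big(d(t),\oT(x)(t),\bar u\big)-\yr^{(r)}(t),
\]
so that $e^{(r)}(t)=g(t,u(t))$. Outside a null set of times, $g$ is bounded for $\bar u$ in bounded sets. Replace $v$ by~$-v$ in the high-gain property and use the continuity of~$\chi$. This shows that for every $A>0$ there is $s\in\Q$ with
\begin{equation}\label{eq:gain}
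\langle v,g(t,sv)\rangle\le-A-1\qquad\text{for almost all $t$ and all $v$ with }\|v\|=1 .
\end{equation}

\medskip\noindent\textit{Step four.}
We show that each rescue mode has bounded input and finitely many alarms. Choose~$s$ as in~\eqref{eq:gain} for $A=1+\|\zeta^{(r)}\|_\infty$. Let $B$ bound $\|g(t,\bar u)\|+A$ for $\|\bar u\|\le|s|$. Choose $l^*\ge2$ with $\nu_{l^*}=s$ and $2^{l^*}\ge B$. While the input from an alarm~$\tau'$ of level~$l^*$ is held, we have almost everywhere
\[
\langle z,\dot z\rangle\le\langle z(\tau'),\dot z\rangle+2^{-l^*-1}\eta B\le-\|z(\tau')\|+\eta/2\le0 .
\]
The next level is therefore at most~$l^*$. Since the level rises by at most one per alarm, it never exceeds~$l^*$. Hence $u$ and~$\dot z$ are bounded during the mode. Between consecutive alarms $z$ moves by at least $2^{-l^*-1}\eta$, so there are finitely many alarms.

\medskip\noindent\textit{Step five.}
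We find a candidate whose scheduled mode raises no alarm. Choose $D\in\N$ with $\|g(t,0)\|\le D$ almost everywhere, and define $\ve$ and~$A_i$ by~\eqref{eq:const}. For every $i\in\N$, choose $s_i$ as in~\eqref{eq:gain} for $A=A_i$. Choose $B_i\in\N$ such that
\[
\|g(t,\bar u)\|+A_i\le B_i\quad\text{for }\|\bar u\|\le|s_i|,\qquad\text{and put}\quad\delta_i=\frac1{2iB_i^2}.
\]
Lemma~\ref{Lem:win}, applied with~$\ve/2$, provides~$N$ such that $(D,N,\delta_1,\ldots,\delta_N,s_1,\ldots,s_N)$ is a candidate.

Suppose that a scheduled mode with this candidate first violates~\eqref{eq:test} at $\tau\in[t_k,t_{k+1})$. If $k\ge1$, write $i=i_k$ and $h=\delta_i|I_k|$. By~\eqref{eq:geo1},
\begin{equation}\label{eq:h}
h\le\lambda_k/(4B_i^2).
\end{equation}
We have $\min I_k>t_0$, and the earlier windows end no later than $\min I_k$. So $\|u\|\le|s_i|$ and $\|e^{(r)}\|\le B_i-A_i$ almost everywhere on $[\min I_k,\tau]$. Let $H_n\subseteq G_k$ and $t\in H_n$ with $t\le\tau$. By~\eqref{eq:W2}, the interval $[\pi_n^*,t]$ lies in $[\min I_k,\tau]$ and has length at most~$h$. For a unit vector~$v$, the function $\langle v,e-P_n\rangle$ has $r$ distinct zeros in it. By Rolle's theorem, each of its derivatives of order less than~$r$ has a zero there too. Repeated integration gives
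\begin{equation}\label{eq:interp}
\|(e-P_n)^{(j)}(t)\|\le(B_i-A_i)h^{r-j},\qquad j<r.
\end{equation}
Taking $t=t_k$ and using~\eqref{eq:h}, we obtain
\begin{equation}\label{eq:start}
\|(e-\xi_k)^{(j)}(t_k)\|\le\tfrac12\lambda_k^{r-j},\qquad j<r.
\end{equation}
For $k=0$ the same bound is~\eqref{eq:handover}. Thus~\eqref{eq:test} holds on $[t_0,t_k]$, and for $k\ge1$ the estimate~\eqref{eq:xi} is available.

Let $z=(e-\xi_k)^{(r-1)}$ on $[t_k,\tau]$. Outside~$G_k$ we have $u=0$ and $\xi_k^{(r)}=0$, so $\|\dot z\|\le D$ almost everywhere. On $H_n\subseteq G_k$ put $\hat z=P_n^{(r-1)}-\xi_k^{(r-1)}(\theta_n)$. From~\eqref{eq:interp}, \eqref{eq:xi}, \eqref{eq:gain} and~\eqref{eq:u} we get, almost everywhere,
\[
\|z-\hat z\|\le B_ih,\qquad\|\dot z\|\le B_i,\qquad\langle\hat z,\dot z\rangle\le-\|\hat z\| .
\]
The last inequality also holds if $\hat z=0$. With~\eqref{eq:h},
\[
\langle z,\dot z\rangle\le-\|\hat z\|+B_i^2h\le-\|z\|+2B_i^2h\le-\|z\|+\lambda_k/2 .
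\]
So $\frac{\rm d}{{\rm d}t}\|z\|\le D$ almost everywhere on the set where $\|z\|>\lambda_k/2$. By~\eqref{eq:start},
\[
\|z(t)\|\le\lambda_k/2+D(t-t_k)<D(\lambda_k+t-t_k),\qquad t\in[t_k,\tau].
\]
This is~\eqref{eq:test} for $j=r-1$. If~\eqref{eq:test} holds on $[t_k,\tau]$ for the index $j+1$, then
\[
\|(e-\xi_k)^{(j)}(t)\|\le\tfrac12\lambda_k^{r-j}+\int_{t_k}^tD(\lambda_k+s-t_k)^{r-j-1}\,{\rm d}s<D(\lambda_k+t-t_k)^{r-j}.
\]
Hence all inequalities in~\eqref{eq:test} hold at~$\tau$, a contradiction.

\medskip\noindent\textit{Step six.}
We prove existence and assertions i)--iv). The candidate of Step five occurs in the list, so a solution passes through finitely many modes. By Step four and~\eqref{eq:u}, it has finitely many alarms and bounded input on $[0,\omega)$. By Step three, $x$ and~$\dot x$ are bounded.

We use the following case of~\cite[Thm.~B.1]{IR09}: for a constant input and a continuous history of~$x$, system~\eqref{eq:sys} has a Carath\'eodory solution on an interval of positive length. This applies at any initial time, because a time shift preserves the properties in Definition~\ref{Def:class}(c), with a longer memory. At time~$0$ it yields a solution of the closed loop, and by Zorn's lemma every solution has a maximal extension.

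Suppose that a maximal solution has $\omega<T$. Then $x$ extends continuously to~$\omega$. The estimates of Steps two and three apply up to and including~$\omega$, so the controller assigns an input value at~$\omega$. Continue the solution with this value. After the controller has acted at~$\omega$, the inequalities watched by the monitor are strict. Hence no further alarm or update occurs for a positive time. This contradicts maximality.

We have shown i) and~ii), and iii) is contained in~\eqref{eq:apriori}. Every rescue mode ends before~$T$, so the last mode is a scheduled mode without alarm. Now iv) follows from~\eqref{eq:decay} and $t_k\to T$.

\medskip\noindent\textit{Step seven.}
We show (C)$\Rightarrow$(A). Suppose that~\eqref{eq:C} fails for a sequence $(I_k)$ of $\ve$-critical intervals with $\min I_k\to T$. For each~$k$, the function $\mu(I_k,\cdot)$ is nondecreasing, and it tends to zero at~$0$ because $a>0$. Together with the failure of~\eqref{eq:C}, this gives $\sup_k\mu(I_k,\delta)\to0$ as $\delta\to0$. Apply Lemma~\ref{Lem:force} to $\cI=\{I_k:k\in\N\}$, and consider~\eqref{eq:bad} with $\Gamma=\Gamma_0$.

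We construct~$d$ inductively, starting from $\tau_0=0$. Let $d$ be defined on $[0,\tau_l)$, where $\tau_l<T$ is an alarm time. Choose~$k$ with $\min I_k>\tau_l$, and put $d=0$ on $[\tau_l,\min I_k)$. Continue~$d$ as in Lemma~\ref{Lem:force} up to an alarm time $\tau_{l+1}$ in the interior of~$I_k$. Finally, put $d=0$ from $\sup_l\tau_l$ on. Then $|d_1|\le D$ and $|d_2|\le1$, so the resulting system is among those in~(C). By causality, every~$\tau_l$ is an alarm time for it. This contradicts~i).

\medskip\noindent\textit{Step eight.}
We show that the number of alarms is unbounded. Let a controller as in~(C) be given. Suppose that a system~\eqref{eq:bad} with data $(\Gamma,d)$ has at least $l$ alarms in $[0,p]$ for some $p<T$. This is true for $l=1$. Lemma~\ref{Lem:force} applies to $\cI=\{[p,T]\}$ and yields a function~$\Gamma_0$. Put $\tilde\Gamma=\max\{\Gamma,\Gamma_0\}$. Replace $\Gamma$ by~$\tilde\Gamma$, and replace $d_2(t)$ on $[0,p)$ by $d_2(t)\Gamma(|u_1(t)|)/\tilde\Gamma(|u_1(t)|)$, where $u$ is the input of the given solution. The solution on $[0,p]$ is unchanged. By the lemma, some bounded continuation of the disturbance causes a further alarm in $(p,T)$. Induction on~$l$ finishes the proof.
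\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor}]
By Theorem~\ref{Thm:main} we may replace (B) by~(A). Let $p_j$ be as in~\eqref{eq:pj}.

(a) On an $\ve$-critical interval~$I$ we have $\ell\le(1+1/\ve)|I|$. If $a=o(\ell)$, then for every $\delta>0$ the sequence in~\eqref{eq:C} satisfies $\mu(I_k,\delta)=1$ for large~$k$. For existence, note that $\ell$ has a positive lower bound~$\ell_j$ on $[p_j,p_{j+1}]$. Divide $[p_j,p_{j+1})$ into finitely many hold intervals of length at most $\ell_j/(j+1)$, and take $\pi_n=\theta_n$.

(b) Here $w$ is Lipschitz on $[0,T]$ with some constant $\Lambda\ge1$, so $w\le\Lambda\ell$. Sufficiency follows from~(a). Conversely, suppose that $a(\tau_k)\ge2\ve w(\tau_k)$ for some $\ve>0$ and a sequence $\tau_k\to T$. Let $\tau_k\in H_n$, and let $I_k$ be the right half of $[\pi_n,\theta_{n+1}]$. Since $w$ decreases, $I_k$ is $\ve$-critical, and $\min I_k\to T$. For $t\in I_k$ with $t<\theta_{n+1}$ we have $a(t)>t-\pi_n\ge|I_k|$. Hence $\mu(I_k,1)=0$, and~\eqref{eq:C} fails.

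(c) Let $I_k$ be $\ve$-critical with $\min I_k\to T$. Then $T-\max I_k=O(|I_k|^{r/\beta})=o(|I_k|)$. For fixed~$\delta$ and large~$k$ we therefore have $a\le\delta|I_k|$ on $E\cap I_k$. So $\liminf_k\mu(I_k,\delta)$ is at least $\liminf_{t\to T}|E\cap[t,T]|/(T-t)$, which is positive and independent of~$\delta$.

(d) Assume~(A) and fix $K\in\N$. We claim that there are $j_0,M_0\in\N$ such that, for every $j\ge j_0$,
\[
\mathfrak n(p_{j+M})-\mathfrak n(p_j)\ge KM\qquad\text{for some }M\in\{1,\ldots,M_0\}.
\]
Otherwise, for every~$k$ there is $j_k\ge k$ for which this inequality fails for all $M\le k$. Put $I_k=[p_{j_k},T]$. For $k\ge M$, the interval $[p_{j_k},p_{j_k+M}]$ meets at most $KM$ hold intervals. Those on which $a\le\delta|I_k|$ have length at most $\delta|I_k|$. Thus $\mu(I_k,\delta)\le2^{-M}+KM\delta$ for $k\ge M$. As $M$ is arbitrary, this contradicts~\eqref{eq:C}.

Applying the claim repeatedly gives $\mathfrak n(p_j)\ge K(j-j_0-M_0)$ for all $j\ge j_0$. Since $K$ is arbitrary, $\mathfrak n(p_j)/j\to\infty$. The assertion follows because $\mathfrak n$ is nondecreasing.
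\end{proof}

\end{document}
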